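# WHEN A REFERENCE BIT SAVES ONLY O(1) QUERIES: THE SHARP RISK OF PAIRED-ONLY AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A paired-only audit stores XORs of noisy binary responses but never the responses. When informative and control responses share one noise rate and one cost, the optimal adaptive error exponent is known. It is strictly below the exponent available after one raw response is kept. We determine the adaptive minimax risk up to constant factors for every pair of noise rates and integer costs. At budget $N$ its order is $e^{-E_\star N}$ or $N^{-1/2}e^{-E_\star N}$, and a scalar function determines both $E_\star$ and the prefactor. One rule attains this order: probe the latent bit that would be less certain if it received the whole remaining budget. The strict separation ends at a finite control quality. At target error $\varepsilon$, the budget saved by keeping a reference is $\Theta(\log(1/\varepsilon))$ below a threshold, $\Theta(\log\log(1/\varepsilon))$ at it, and $O(1)$ above it. As a ratio of Chernoff informations per unit cost, the threshold lies between $25/16$ and $2$, and both constants are sharp. For equal noise and cost we also find the exact leading constant of the risk, and an optimal policy at every horizon, for any number of query types.

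## 1 INTRODUCTION

An audit tests a response rule by comparing informative queries with controls. If only differences are recorded, the auditor must learn two hidden bits, one for each query type, and report their parity. Anonymous (2027) solved this problem for responses of unit cost and common flip probability $\eta$. Put $c=\frac12\log((1-\eta)/\eta)$. That paper proves that sampling the less certain bit is optimal and has exponent $\log\cosh c-\log\cosh(c/3)$, whereas keeping one raw response gives $\log\cosh c$. For more reliable controls it has only partial results, all for fixed schedules.

Consider a majority vote over a prescribed number of informative responses. The vote is settled once its lead exceeds the number of responses left. The remaining budget can then be spent on controls without affecting it. Votes that leave little to spend are close, and close votes are rare. Could controls of finite quality therefore remove the penalty altogether? If so, how good must they be?

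We answer both questions by finding the order of the optimal risk for all noise rates and costs (Theorem 5). Let $\beta_1$ and $\beta_2$ be the Chernoff informations per unit cost of informative and control responses. There is a threshold $\mu_\star\in(25/16,2)$. When $\beta_2/\beta_1<\mu_\star$, discarding the reference multiplies the risk by a factor exponential in $N$. At equality the factor has order $\sqrt N$. Above the threshold it is bounded. For example, informative noise $0.2$ and control noise $0.1$ already make the factor bounded.

The equal-noise result can also be sharpened on its own terms. Theorem 2 shows that the risk is asymptotic to
$$\frac{\sinh c}{3\sinh(c/3)}\left(\frac{\cosh(c/3)}{\cosh c}\right)^N .$$
It extends this formula, and the optimal policy, to contrasts among $k$ query types.

General theories of active testing describe optimal exponents through limits of games. They do not resolve the subexponential factors that distinguish the last two regimes. Section 7 makes the comparison.

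## 2 A COMMON BUDGET AND UNEQUAL RESPONSES

There are $k\ge2$ query types. Type 1 is informative and the others are controls. Under hypothesis $\theta\in\{0,1\}$, a response of type $i$ is $\theta\mathbf 1_{\{i=1\}}$, flipped independently with probability $\eta_i\in(0,1/2)$. It costs a positive integer $w_i$. Total cost may not exceed $N$ on any run.

The record may contain the XOR of two responses of one type, or the XOR of one response from each of the $k$ types. For $k=2$ these are all pairwise differences, which is the paired-only record. For $k=4$ the record models a binary difference-in-differences. Actions may depend only on recorded values, past actions and independent randomness. Let $R^\star_{\rm ad}(N)$ be the least achievable maximum of the two error probabilities.

**The probing problem.** Put $c_i=\frac12\log((1-\eta_i)/\eta_i)$. Let $U_1,\dots,U_k$ be independent hidden bits. A *probe* of bit $i$ costs $w_i$ and returns $U_i$ flipped with probability $\eta_i$. Suppose the posterior log odds of $U_i$ have absolute value $\ell_i=2c_ix_i$, where the *count* $x_i$ is a nonnegative integer. A probe keeps the posterior a product and moves $x_i$ to $|x_i\pm1|$ with probabilities
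$$\frac{\cosh(c_i(x_i\pm1))}{2\cosh c_i\,\cosh(c_ix_i)}. \tag{1}$$
Guessing the parity of the bits has Bayes error $\frac12\big(1-\prod_i\tanh(c_ix_i)\big)$. Let $V(x,t)$ be the least expected error from counts $x$ with budget $t$. Additional probes never increase the Bayes error.

The following reduction adapts the latent-bit formulation of Anonymous (2027).

**Lemma 1 (An audit is a parity problem).** *If $n=N-\sum_iw_i\ge0$, then $R^\star_{\rm ad}(N)=V(\mathbf 1,n)$, where $\mathbf 1=(1,\dots,1)$.*

*Proof.* Let $U_i$ be the noise bit in the first response of type $i$. Its prior corresponds to count one. The XOR of the first responses is $D=\theta\oplus U_1\oplus\dots\oplus U_k$. Comparing a later response with the first of its type is a probe. Adding $D$ to a parity guess therefore gives an audit whose error equals the parity error under both hypotheses.

Conversely, make $\theta$ uniform. Then $D$ is a fair coin independent of all noise bits, and every recorded value is a function of $D$ and the probes. A probing policy can simulate any audit and add $D$ to its output. If the audit requests probes of total cost above $n$, it cannot acquire all types on that run. Its record then does not involve $\theta$, so its conditional error is $1/2$, which the simulator matches by stopping and guessing. Thus every audit has average error at least $V(\mathbf 1,n)$. □

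Throughout, $b$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $\asymp$ and $O(\cdot)$, may depend on $k$, the rates and the costs, but not on the budget.

## 3 THE EXACT OPTIMUM WITH EQUAL NOISE

**Theorem 2 (Optimal policy and leading constant).** *Let $k\ge2$, $w_i=1$ and $c_i=c$ for all $i$. For every $N\ge k$, acquiring each type once and then always probing a bit of smallest count attains $R^\star_{\rm ad}(N)$. With $d=c/(k+1)$,*
$$R^\star_{\rm ad}(N)=\frac{\sinh((k-1)d)\,\sinh c}{(k+1)\sinh^2d}\Big(1+\mathbf 1_{\{k\text{ odd}\}}(-1)^N\tanh^2d+O(e^{-bN})\Big)\left(\frac{\cosh((k-1)d)}{\cosh c}\right)^N. \tag{2}$$

**Why a smallest count is always the right choice.** Write $V_t=V(\cdot,t)$, and let $P_i$ average a function over one probe of bit $i$. These operators commute, and $V_{t+1}=\min_iP_iV_t$. Fix a state $x$ in which $x_i$ is smallest. We prove $P_iV_t(x)\le P_jV_t(x)$ for all $j$ by induction on $t$.

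If $x_j=x_i$, symmetry gives equality, so assume $x_j>x_i$. By (1), a probe preserves the mean of $\tanh(cx_j)$ when $x_j\ge1$. Hence $P_jV_0(x)=V_0(x)\ge P_iV_0(x)$. For $t\ge1$, bit $i$ still has a smallest count after either outcome of probing $j$. The induction hypothesis gives
$$P_jV_t(x)=P_jP_iV_{t-1}(x)=P_iP_jV_{t-1}(x)\ge P_iV_t(x).$$
This proves optimality. Appendix B derives (2) from the generating function of the risk.

## 4 AN ADAPTIVE POLICY FOR UNEQUAL RESPONSES

Sections 4–6 take $k=2$, with arbitrary rates and costs. Put $w=\max(w_1,w_2)$. For $0\le s\le1$ define
$$H_i(s)=\frac1{w_i}\log\frac{\cosh c_i}{\cosh((1-2s)c_i)},\qquad \beta_i=H_i(\tfrac12).$$
Each $H_i$ is strictly concave, symmetric about $1/2$, and zero at the endpoints. Write $\beta_-=\min_i\beta_i$ and $\beta_+=\max_i\beta_i$.

With unequal responses, a doubtful bit may be cheap to resolve. We therefore compare the bits by their *forecasts*. The forecast $W_i(x_i,t)$ is the Bayes error for bit $i$ alone after $\lfloor t/w_i\rfloor$ further probes. It is a binomial sum, given in (13). Revealing the other bit can only help, so
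$$V(x,t)\ge M(x,t):=\max_iW_i(x_i,t). \tag{3}$$

Table 1: The forecast rule.

| Stage | Operation |
|---|---|
| Start | Acquire one response of each type and record their difference $D$. Set $x=\mathbf 1$ and $t=n$. |
| Probe | While $t\ge w$, probe a bit with the larger forecast, then update its posterior and $t$. |
| Report | Output the XOR of $D$ and the most likely values of the two bits. |

The analysis uses three standard estimates, proved in Appendix A.

**Lemma 3 (One-bit estimates).**

1. *$W_i$ is nonincreasing in the count. There is $\Lambda\ge1$ such that $W_i(x_i',t')\le\Lambda W_i(x_i,t)$ whenever $|x_i'-x_i|\le1$ and $|t'-t|\le w$.*
2. *$W_i(x_i,t)\le Ce^{-s\ell_i-tH_i(s)}$ for all $s\in[0,1]$. For $s$ in a fixed compact subset of $(0,1)$, the bound holds with an extra factor $(1+t)^{-1/2}$.*
3. *Fix $s\in(0,1)$ and $K>0$. If $t$ is large and $|\ell_i+tH_i'(s)|\le K\sqrt t$, then $W_i(x_i,t)\ge b\,t^{-1/2}e^{-s\ell_i-tH_i(s)}$.*

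**Why only close forecasts matter.** Call a state *close* if $M\le\Lambda^2\min_iW_i$. A subscript $m$ denotes the value after $m$ probes, and $\sigma$ is the number of probes made by the rule.

The forecast of the probed bit keeps its conditional mean. At a state that is not close, this forecast remains the larger one after the probe, by Lemma 3(1). So $M$ keeps its conditional mean there. At a close state, $M$ grows by a factor of at most $\Lambda$. The final parity error is at most $W_1(x_1,0)+W_2(x_2,0)\le2\Lambda M_\sigma$. The risk $R_{\rm for}$ of the rule therefore satisfies
$$R_{\rm for}(N)\le CM_0+C\,\mathbb E\sum_{m<\sigma}M_m\mathbf 1_{\{\text{state }m\text{ is close}\}}. \tag{4}$$

**A martingale shared by all policies.** For $0\le E\le\beta_-$, let $\alpha_i=\alpha_i(E)\in[0,1/2]$ solve $H_i(\alpha_i)=E$. Put
$$\kappa_i=(1-2\alpha_i)c_i,\qquad S=\alpha_1\ell_1+\alpha_2\ell_2,\qquad \Pi(x,t)=e^{-Et}\prod_{i=1}^2\frac{\cosh(\kappa_ix_i)}{\cosh(c_ix_i)}.$$

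**Lemma 4 (Change of measure).** *We have $\Pi\asymp e^{-Et-S}$, and $\Pi_m$ is a martingale under every policy. Under the law $\widetilde{\mathbb P}$ with density process $\Pi_m/\Pi_0$, probes follow (1) with $\kappa_i$ in place of $c_i$. Moreover,*
$$R_{\rm for}(N)\le CN^{-1/2}e^{-\beta_-N}+Ce^{-EN}\,\Omega,\qquad \Omega:=\widetilde{\mathbb E}\sum_{m<\sigma}\frac{M_m}{\Pi_m}\mathbf 1_{\{\text{state }m\text{ is close}\}}. \tag{5}$$

*Proof.* The first claim follows from $(c_i-\kappa_i)x_i=\alpha_i\ell_i$. Since $e^{w_iE}=\cosh c_i/\cosh\kappa_i$, multiplying (1) by $\Pi_{m+1}/\Pi_m$ replaces $c_i$ by $\kappa_i$. The resulting probabilities sum to one. For (5), change measure in (4) and bound $M_0$ by Lemma 3(2) with $s=1/2$. □

Under $\widetilde{\mathbb P}$, a probed count has drift $\tanh\kappa_i\tanh(\kappa_ix_i)$ when $x_i\ge1$, and drift one at zero. In particular, $S$ has nonnegative drift.

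## 5 THE EXACT ORDER OF THE ADAPTIVE RISK

For $a\ge\beta_+$ and $0\le E\le\beta_-$, define
$$\psi_i(a)=\min_{1/2\le s\le1}\frac{a-H_i(s)}s,\qquad g_E(a)=E-a+\sum_{i=1}^2\alpha_i(E)\psi_i(a),\qquad G(E)=\max_{a\ge\beta_+}g_E(a).$$
Thus $t\psi_i(a)$ is the value of $\ell_i$ at which the Chernoff bound on $W_i$ reaches $e^{-at}$. We show below that $G$ is continuous and strictly increasing, with $G(0)<0$. Put
$$\Delta=G(\beta_-),\qquad E_\star=\begin{cases}\text{the unique zero of }G,&\Delta\ge0,\\ \beta_-,&\Delta<0.\end{cases}$$

**Theorem 5 (Sharp risk for all rates and costs).** *For all $\eta_1,\eta_2\in(0,1/2)$ and positive integers $w_1,w_2$,*
$$R^\star_{\rm ad}(N)\asymp R_{\rm for}(N)\asymp\begin{cases}e^{-E_\star N},&\Delta\ge0,\\ N^{-1/2}e^{-E_\star N},&\Delta<0.\end{cases} \tag{6}$$

**The scalar problem.** Each $\psi_i$ is nonnegative and concave. Put $J_i(s)=H_i(s)-sH_i'(s)$. This function increases strictly on $[1/2,1]$ from $J_i(1/2)=\beta_i$, and the derivative of $(a-H_i(s))/s$ is $(J_i(s)-a)/s^2$. For $a>\beta_i$, the minimizer $s_i(a)$ is therefore unique, continuous in $a$, and larger than $1/2$. It solves $J_i(s)=a$ if $a<J_i(1)$, and equals one otherwise. It follows that $\psi_i'(a)=1/s_i(a)$.

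For $a\ge\max_iJ_i(1)$ we have
$$g_E(a)=E-(1-\alpha_1-\alpha_2)a, \tag{7}$$
which is nonincreasing in $a$. The maximum defining $G$ is thus attained on a fixed compact interval. Hence $G$ is continuous and strictly increasing, and $G(0)=-\beta_+$. If $\beta_1=\beta_2$, then (7) gives $\Delta>0$. So $0<E_\star<\beta_+$ in all cases.

We also have
$$g_E(\beta_+)<0\qquad\text{whenever }E<\beta_+. \tag{8}$$
Indeed, $\psi_i(\beta_+)=0$ if $\beta_i=\beta_+$. If $\beta_i<\beta_+$, then $s_i(\beta_+)>1/2$, so $\alpha_i\psi_i(\beta_+)<\beta_+-\beta_i\le\beta_+-E$.

For the rest of the proof take $E=E_\star$.

**The tangency point when $\Delta\ge0$.** Let $a_\star$ maximize $g_E$. Then $g_E(a_\star)=0$, and (8) gives $a_\star>\beta_+$ and $g_E'(a_\star)=0$. Put
$$s_i=s_i(a_\star),\qquad h_i=H_i(s_i),\qquad y_i=\psi_i(a_\star),\qquad\lambda_i=\alpha_i/s_i>0.$$
The two equations say that
$$\lambda_1+\lambda_2=1,\qquad \lambda_1h_1+\lambda_2h_2=E,\qquad \gamma:=a_\star-E=\alpha_1y_1+\alpha_2y_2>0. \tag{9}$$
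If $s_2=1$, then $h_2=0$, and strict concavity gives the contradiction $E=\lambda_1H_1(s_1)<H_1(\lambda_1s_1)=E$. The same argument excludes $s_1=1$. Consequently
$$\tfrac12<s_i<1,\qquad y_i=-H_i'(s_i)>0,\qquad s_iy_i+h_i=a_\star.$$
Both bounds will use the quantity
$$Z=S-\gamma t=\sum_i\alpha_i(\ell_i-ty_i),\qquad\text{for which}\qquad\Pi\asymp e^{-a_\star t-Z}.$$

**Why the rule attains $e^{-E_\star N}$ when $\Delta\ge0$.** By (5), it suffices to show $\Omega\le C$. Choose $u_0\in(0,1)$ with $(1+u_0)s_i<1$ for both $i$. At a close state, $M\le\Lambda^2W_1^{\lambda_1}W_2^{\lambda_2}$. Apply Lemma 3(2) to bit $i$ with $s=(1+u)s_i$, where $|u|\le u_0$. Taylor's theorem and (9) give
$$\sum_i\lambda_iH_i((1+u)s_i)\ge E-u\gamma-Cu^2,$$
so $M/\Pi\le Ct^{-1/2}e^{-uZ+Cu^2t}$. Put $\zeta=Z/\sqrt t$ and take $u=u_0\operatorname{sgn}(Z)/\sqrt t$. At every close state with $t\ge1$,
$$M/\Pi\le Ct^{-1/2}e^{-u_0|\zeta|}. \tag{10}$$

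We bound the expected sum of these terms by telescoping. Since $\zeta=S/\sqrt t-\gamma\sqrt t$, $S\ge0$, and each probe lowers $t$ by at least one,
$$\zeta_{m+1}\ge\zeta_m+\frac{S_{m+1}-S_m+\gamma/2}{\sqrt{t_m}}\qquad\text{when }t_m>w.$$
Let $\Phi(\zeta)=\tanh(u_0\zeta/2)$. It is increasing, with $\Phi'(\zeta)\ge be^{-u_0|\zeta|}$ and $|\Phi''|\le u_0\Phi'$. The last inequality implies $\Phi(\zeta+v)\ge\Phi(\zeta)+\Phi'(\zeta)(v-Cv^2)$ for bounded $v$, uniformly in $\zeta$. The increments of $S$ are bounded and have nonnegative conditional mean under $\widetilde{\mathbb P}$. Thus, whenever $t_m$ exceeds a constant $t_*$,
$$\widetilde{\mathbb E}\big[\Phi(\zeta_{m+1})-\Phi(\zeta_m)\mid\text{past}\big]\ge\frac{\gamma\,\Phi'(\zeta_m)}{4\sqrt{t_m}}\ge b\,t_m^{-1/2}e^{-u_0|\zeta_m|}.$$
Sum over these steps and use $|\Phi|\le1$. By (10), their contribution to $\Omega$ is bounded. At most $t_*$ steps remain, and each contributes at most $C$. Hence $\Omega\le C$.

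**Why no policy does better when $\Delta\ge0$.** Near the ray $\ell_i=ty_i$, the bound (3) has order only $t^{-1/2}e^{-a_\star t}$. The next lemma recovers the missing factor $\sqrt t$. The two bits compete for about $\sqrt t$ probes, and each of these probes adds to the risk.

**Lemma 6 (The cost of competing forecasts).** *Suppose $\Delta\ge0$ and fix $K$. There is $b>0$ such that $V(x,t)\ge be^{-a_\star t}$ whenever $|Z|\le K$.*

*Proof.* For bounded $t$ there are finitely many such states, and $V$ is positive. So let $t$ be large.

Suppose first that $\ell_j<ty_j-\sqrt t$ for some $j$. Raise $x_j$ to the largest count with $\ell_j\le ty_j-\sqrt t$. By (3) and parts 1 and 3 of Lemma 3,
$$V(x,t)\ge b\,t^{-1/2}e^{s_j\sqrt t}e^{-a_\star t},$$
which suffices.

Otherwise $|Z|\le K$ forces $|\ell_i-ty_i|\le C\sqrt t$ for both bits. Take an optimal policy that keeps probing while its budget is at least $w$, and follow it for $q=\lceil\sqrt t\rceil$ probes. The counts stay positive, and the state stays within $O(\sqrt t)$ of the ray.

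Let $\mathbb P_0$ be the law conditioned on the initially most likely value of $(U_1,U_2)$. That value has probability at least $1/4$. Under $\mathbb P_0$, a probe raises $x_i$ with probability $1-\eta_i$ and lowers it otherwise. Define the functions of the state
$$T^{(i)}=e^{-s_i\ell_i-h_it},\qquad T=(T^{(1)})^{\lambda_1}(T^{(2)})^{\lambda_2}=e^{-S-Et},\qquad Y=\max_iT^{(i)}/T\ge1.$$
A probe of bit $i$ multiplies $e^{-s\ell_i}$ by $e^{-w_iH_i(s)}$ in conditional mean. Therefore $T$ is a $\mathbb P_0$-martingale. Each $T^{(i)}$ is a submartingale, because it keeps its mean when bit $i$ is probed and increases otherwise.

Let $\widehat{\mathbb P}$ have density $T_q/T_0$ with respect to $\mathbb P_0$. Applying (3) and Lemma 3(3) after the $q$ probes gives
$$V(x,t)\ge b\,t^{-1/2}\,\mathbb E_0\max_iT^{(i)}_q=b\,t^{-1/2}\,T_0\,\widehat{\mathbb E}Y_q. \tag{11}$$

Consider one step, with expectations conditional on the past. Suppose bit $i$ is probed and $j$ attains the maximum in $Y_m$. The factor multiplying $T^{(j)}/T$ takes two values, which depend only on $(i,j)$ and have fixed positive $\widehat{\mathbb P}$-probabilities. The values are distinct, because the coefficient $\alpha_i-s_i\mathbf 1_{\{i=j\}}$ of $\ell_i$ in $\log(T^{(j)}/T)$ is nonzero. Their mean is at least one, so the larger value exceeds one.

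The ratio $\rho=Y_{m+1}/Y_m$ is at least this factor. Hence $\widehat{\mathbb E}\rho\ge1$ and $\widehat{\mathbb E}[\rho-1-\log\rho]\ge\delta$ for a constant $\delta>0$. The conditional drift of $Y-\log Y$ is then
$$Y_m(\widehat{\mathbb E}\rho-1)-\widehat{\mathbb E}\log\rho\ge\delta.$$
Summing gives $\widehat{\mathbb E}Y_q\ge\delta q$. Insert this and $T_0\ge e^{-a_\star t-K}$ in (11). □

Now run an optimal policy from $(\mathbf 1,n)$, again probing while $t\ge w$. For large $n$, initially $Z<-\gamma w$. Once $t<w$, we have $Z\ge-\gamma w$. Let $\tau$ be the first step with $Z\ge-\gamma w$. Since $Z$ has bounded increments, $|Z_\tau|$ is bounded. Lemma 6 and optional stopping give
$$V(\mathbf 1,n)=\mathbb E\,V(x_\tau,t_\tau)\ge b\,\mathbb E\,\Pi_\tau=b\,\Pi_0\asymp e^{-E_\star N}.$$
This proves the first case of (6).

**Why the harder bit alone sets the risk when $\Delta<0$.** Here $\beta_1\ne\beta_2$. Let $j$ be the bit with $\beta_j=\beta_-=E$, and let $i$ be the other. The lower bound in (6) follows from (3) and Lemma 3(3), applied to bit $j$ with $s=1/2$. For the upper bound, we show $\Omega\le Cn^{-1/2}$.

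Since $g_E\le\Delta<0$ and $\alpha_1+\alpha_2<1$, formula (7) gives $g_E(a)\le-ba$ for all $a\ge\beta_+$. At a close state with $t\ge1$, put
$$a=\max_{l\in\{1,2\}}\ \max_{1/2\le s\le1}\{s\ell_l/t+H_l(s)\}.$$
Then $a\ge\beta_+$, and $\ell_l\le t\psi_l(a)\le at$ for both bits. By Lemma 3(2), one forecast is at most $Ce^{-at}$, and closeness gives the same bound for $M$. Hence
$$M/\Pi\le Ce^{tg_E(a)}\le Ce^{-b(t+x_1+x_2)}. \tag{12}$$

Under $\widetilde{\mathbb P}$, generate two independent Markov chains $\xi_1,\xi_2$ in advance, so that bit $l$ has count $\xi_l(n_l)$ after $n_l$ probes of that bit. As $\kappa_j=0$, the chain $\xi_j$ is the absolute value of a simple random walk. Thus $\widetilde{\mathbb E}e^{-b\xi_j(m)}\le C(1+m)^{-1/2}$. The chain $\xi_i$ has unit steps and drift at least $\tanh^2\kappa_i>0$. By Azuma's inequality, $\widetilde{\mathbb E}e^{-b\xi_i(m)}$ decays exponentially in $m$.

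A run visits each pair $(n_i,n_j)$ at most once, and $t=n-w_in_i-w_jn_j$ at that visit. Summing (12) over all pairs and using independence gives
$$\Omega\le C\sum_{\substack{t,m\ge0\\ t+w_im\le n}}e^{-b(t+m)}(1+n-t-w_im)^{-1/2}\le Cn^{-1/2}.$$
Together with (5), this completes the proof of Theorem 5. □

**Comparison with a retained reference.** Suppose that one control is compulsory and one raw response is kept, as in Anonymous (2027). All raw responses can then be recovered, and controls carry no information about $\theta$. The optimal risk is the majority error of $\lfloor(N-w_2)/w_1\rfloor$ informative responses. By Lemma 3,
$$R^\star_{\rm keep}(N)=W_1(0,N-w_2)\asymp N^{-1/2}e^{-\beta_1N}.$$

**Corollary 7 (Budget saved by the reference).** *Let $N_{\rm ad}(\varepsilon)$ and $N_{\rm keep}(\varepsilon)$ be the least budgets with risk at most $\varepsilon$, and put $L=\log(1/\varepsilon)$. If $\beta_2>\beta_1$, then as $\varepsilon\downarrow0$,*
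$$N_{\rm ad}(\varepsilon)-N_{\rm keep}(\varepsilon)=\begin{cases}\left(\dfrac1{E_\star}-\dfrac1{\beta_1}\right)L+\dfrac{\log L}{2\beta_1}+O(1),&\Delta>0,\\[2ex] \dfrac{\log L}{2\beta_1}+O(1),&\Delta=0,\\[2ex] O(1),&\Delta<0,\end{cases}$$
*with $E_\star<\beta_1$ in the first case. If $\beta_2\le\beta_1$, the difference is $\Theta(L)$.*

*Proof.* A positive risk of order $N^{-p}e^{-EN}$ first falls to $\varepsilon$ at budget $(L-p\log L)/E+O(1)$. Apply this to both risks. When $\beta_2\le\beta_1$, use $E_\star<\beta_+=\beta_1$. □

## 6 LOCATING THE THRESHOLD

**Proposition 8 (Universal bounds on the threshold).** *Fix $\eta_1,w_1,w_2$. There is $\mu_\star\in(25/16,2)$ such that, for every $\eta_2$ with $\beta_2>\beta_1$, the sign of $\Delta$ is the sign of $\mu_\star-\beta_2/\beta_1$. Moreover, $\mu_\star\to25/16$ as $\eta_1\uparrow1/2$, and $\mu_\star\to2$ as $\eta_1\downarrow0$.*

*Proof.* Dividing both $H_i$ by $\beta_1$ preserves the sign of $\Delta$. So take $\beta_1=1$ and $\beta_2=\mu>1$, and write $g$ for $g_E$ at $E=1$. For $s\notin\{0,1/2,1\}$,
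$$2\beta_i\min(s,1-s)<H_i(s)<4\beta_is(1-s).$$
The first inequality follows from strict concavity of $H_i$, and the second from strict concavity of $v\mapsto\log\cosh\sqrt v$. Let $g^{\rm tent}$ and $g^{\rm par}$ be the versions of $g$ formed from these lower and upper bounds. Raising $H_i$ lowers $\alpha_i$ and $\psi_i$, and the change in $\alpha_2$ is strict. Therefore $g^{\rm par}(a)<g(a)<g^{\rm tent}(a)$ for $a>\mu$.

For the tents, $\alpha_i=1/(2\beta_i)$ and $\psi_i(a)=\min\{2(a-\beta_i),a\}$. Hence
$$g^{\rm tent}(a)=\min\{0,\,1-a/2\}+\min\{a/\mu-1,\ a/(2\mu)\}.$$
If $\mu\ge2$, this is at most $a(1/\mu-1/2)\le0$. Together with (8), that gives $\Delta<0$. If $\mu<2$, then $g^{\rm tent}(2)>0$.

For the parabolas, let $1<\mu<2$ and $p=\sqrt\mu-\sqrt{\mu-1}$. Then $\alpha_1=1/2$, $\alpha_2=p/(2\sqrt\mu)$, and $\psi_i(a)=4\sqrt{a\beta_i}-4\beta_i$ on $[\mu,4]$. On this interval,
$$g^{\rm par}(a)=2p-1-(\sqrt a-1-p)^2.$$
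The point $(1+p)^2$ is interior to the interval, so by concavity the global maximum is $2p-1$. This is nonnegative exactly when $\mu\le25/16$. Thus $\Delta>0$ for those $\mu$.

Next, $\Delta$ is continuous in $\mu$. Suppose $\Delta\ge0$ at some $\mu$. By (8), $g$ has a maximizer $a>\mu$. Decreasing $\mu$ decreases $c_2$, which lowers $H_2$ on $(0,1)$ and strictly raises $g(a)$. So $\Delta>0$ at every smaller ratio above one. There is therefore exactly one zero $\mu_\star$, with the stated signs on either side.

Finally, fix $\mu\in(25/16,2)$. The functions $H_i/\beta_i$ converge uniformly to the parabola as $\eta_1\uparrow1/2$, and to the tent as $\eta_1\downarrow0$. The bound $g(a)\le1-(1-1/\mu)a/2$ confines the maximization to a fixed compact interval. So $\Delta$ is eventually negative in the first limit and eventually positive in the second. □

For example, take unit costs, $\eta_1=0.2$ and $\eta_2=0.1$. Then $e^{-\beta_2}=0.6<0.64=e^{-2\beta_1}$, so the reference saves only $O(1)$ acquisitions. The same holds at any common noise rate when a control costs half as much as an informative response.

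## 7 RELATION TO THE CLOSEST WORK

**Paired-only audits.** Anonymous (2027) introduced the record model and its reduction to a parity decision. Its Theorems 3 and 4 give the optimal policy and exponent for $k=2$ with equal noise and cost. Theorem 2 contains both adaptive statements. Its proof builds on two ideas from that paper: commuting one-step operators, and a generating function organized by confidence level. The extension to all $k$ and the leading constant are added here. Theorem 5 needs a different argument, because unequal bits have no exchange symmetry. In the equal case its tangency point is $\alpha_i=1/3$, $s_i=2/3$, which recovers the known exponent. As that paper notes, the same expression occurs in Nitinawarat et al. (2013) and Burnashev (2022).

**Active testing with a fixed budget.** The bound $E_\star\le\beta_-$ is the hardest-pair converse (Hayashi, 2009; Nitinawarat et al., 2013). Komiyama et al. (2022) characterize a minimax exponent as a limit of optimizations over batch allocation functions. Vijayan (2025) represents this limit, for finitely many hypotheses, by a Hamilton–Jacobi–Isaacs equation. At unit costs that representation covers the exponent of our four-state problem, since the Bayes errors for parity and for identification differ by a factor of at most two. We therefore do not claim the existence of the exponent as new. Our contributions are its scalar evaluation, the exact condition for the hardest-pair bound to be attained, and the risk up to constants.

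**Allocation across several tests.** Sampling an item with little evidence is a familiar principle in thresholding bandits (Locatelli et al., 2016). Chen et al. (2015) and Hu & Frazier (2015) study related Bayesian labeling problems through approximate and index policies. Our one-bit estimates follow the tilting method of Bahadur & Ranga Rao (1960), and Lemma 4 is a Doob transform.

## 8 INTERPRETATION AND LIMITS

The penalty for paired-only storage comes from competition between the two latent bits. Below the threshold, this competition lowers the exponent. At the threshold it changes only the polynomial factor. Above it, the total contribution of the competition is no larger in order than the error of the informative vote itself.

For unequal responses, the forecast rule is proved optimal only up to a constant factor. It uses the noise rates and the remaining budget. The constants are not claimed to be uniform in the parameters, in particular near $\Delta=0$. We do not treat unequal noise with $k\ge3$, or several kinds of control for one latent bit, as in the anchor schedules of Anonymous (2027, Appendix D.3).

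**Design implication.** An auditor who cannot store a raw response can compensate with better controls. If they supply twice the Chernoff information per unit cost of an informative query, a fixed additional budget makes up for the missing reference at every confidence level.

## A ONE-BIT ESTIMATES

We prove Lemma 3. Let $m=\lfloor t/w_i\rfloor$. Let $\Sigma_m$ be a sum of $m$ independent steps, each equal to $2c_i$ with probability $1-\eta_i$ and to $-2c_i$ otherwise. Summing the smaller of the two joint masses over all observations gives
$$W_i(x_i,t)=\frac{\mathbb E\min\{1,e^{-\ell_i-\Sigma_m}\}}{1+e^{-\ell_i}}. \tag{13}$$
Changing $x_i$ or $m$ by one changes (13) by a bounded factor. The Bayes error is concave in the prior probability and symmetric about $1/2$, so it is nonincreasing in $x_i$. This proves part 1.

We have $\mathbb Ee^{-s\Sigma_1}=e^{-w_iH_i(s)}$. Tilt each step by $e^{-s\Sigma_1}$, and denote the new expectation by $\mathbb E_s$. The numerator of (13) becomes
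$$e^{-s\ell_i-mw_iH_i(s)}\,\mathbb E_s\,\omega_s(\ell_i+\Sigma_m),\qquad\omega_s(v)=\min\{e^{sv},e^{-(1-s)v}\}\le1.$$
Since $mw_i=t+O(1)$, this gives the first bound in part 2.

Under the tilt, $\ell_i+\Sigma_m$ is an affine image of a binomial variable. Its lattice span is $4c_i$, its success probability lies in $[\eta_i,1-\eta_i]$, and its mean is $\ell_i+tH_i'(s)+O(1)$. Every atom has mass at most $C(1+m)^{-1/2}$. The sum of $\omega_s$ over the lattice is bounded uniformly for $s$ in a compact subset of $(0,1)$. This completes part 2.

Under the hypothesis of part 3, a lattice point nearest zero lies within $O(\sqrt m)$ of the mean. By the de Moivre–Laplace local limit theorem, it has mass at least $b/\sqrt m$ for large $m$. At that point $\omega_s\ge e^{-2c_i}$, which proves part 3. □

## B THE LEADING CONSTANT

We prove (2). Put $R_N=V(\mathbf 0,N)$. From zero counts, the optimal rule first probes each bit once. Hence $R_N=V(\mathbf 1,N-k)=R^\star_{\rm ad}(N)$ for $N\ge k$. The probabilities (1) telescope along a path. If $Q$ makes every signed step fair, then
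$$R_N\cosh^Nc=\mathbb E_Qf(x),\qquad f(x)=\tfrac12\Big[\prod_i\cosh(cx_i)-\prod_i\sinh(cx_i)\Big],$$
where $x$ is the vector of counts after $N$ probes.

**The generating function.** Break ties so that the rule runs through stages $(B,j)$, with $B\ge0$ and $0\le j<k$. In stage $(B,j)$, the first $j$ counts equal $B+1$ and the last $k-j-1$ equal $B$. Bit $j+1$ is probed from count $B$ until it reaches $B+1$. Let $f_{B,j}(v)$ be the value of $f$ when this bit has signed count $v$.

Write $z=2r/(1+r^2)$ and $\chi_m=(r^m+r^{-m})/2$, initially for $0<r<1$. Then $\chi_1=1/z$ and $\chi_m=\frac z2(\chi_{m-1}+\chi_{m+1})$. It follows that the time for a fair walk to reach $\pm B$ from zero has generating function $1/\chi_B$. The entry time of stage $(B,j)$ is a sum of $k$ independent hitting times, so its generating function is $\chi_{B+1}^{-j}\chi_B^{-(k-j)}$.

Within the stage, the walk starts at $\pm B$ with equal probabilities. Its discounted expected number of visits to $v$ is $\Gamma(v)=\chi_1\chi_v/\chi_{B+1}$ for $|v|\le B$. Indeed, with $\Gamma(\pm(B+1))=0$, this function solves
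$$\Gamma(v)=\tfrac z2[\Gamma(v-1)+\Gamma(v+1)]+\tfrac12\big[\mathbf 1_{\{v=B\}}+\mathbf 1_{\{v=-B\}}\big].$$
Therefore
$$F:=\sum_{N\ge0}R_N(z\cosh c)^N=\sum_{B\ge0}F_B(r),\qquad F_B(r)=\sum_{j=0}^{k-1}\sum_{|v|\le B}\frac{\chi_1\chi_v\,f_{B,j}(v)}{\chi_{B+1}^{j+1}\chi_B^{k-j}}.$$
Each $F_B$ extends analytically to $|r|<1$.

**The dominant poles.** Expanding the two products in $f$ gives
$$f_{B,j}(v)=2^{-k}e^{c((k-1)B+j)}\big[e^{-c|v|}+O(e^{c|v|-2cB})\big].$$
For $e^{-c}<|r|<1$ we have $\sum_{v\in\mathbb Z}\chi_ve^{-c|v|}=\sinh c/(\cosh c-\chi_1)$. Put $\kappa=(k-1)d<c$ and $r_*=e^{-\kappa}$. Uniformly on compact subsets of this annulus,
$$F_B(r)=(r/r_*)^{(k+1)B}\Big[A(r)+O\big(|r|^{2B}+(|r|e^c)^{-B}\big)\Big],\qquad A(r)=\frac{2r\chi_1\sinh c}{\cosh c-\chi_1}\sum_{j=0}^{k-1}(re^c)^j.$$
The series for $F$ converges uniformly on each circle with radius in $(e^{-c},r_*)$. By the maximum principle, $F$ is analytic in $|r|<r_*$. On a thin annulus around $|r|=r_*$, the error terms remain uniformly summable. There $F$ continues as $A(r)/(1-(r/r_*)^{k+1})$ plus an analytic function.

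The inverse map $r(z)=(1-\sqrt{1-z^2})/z=z/2+z^3/8+\cdots$ has nonnegative coefficients. Put $z_*=1/\cosh\kappa$. The closed disc $|z|\le z_*$ maps into $|r|<r_*$, except that $\pm z_*$ map to $\pm r_*$. On a slightly larger disc, the only singularities of $F$ are therefore a simple pole at $z_*$ and, for odd $k$, a simple pole at $-z_*$.

At both points, $zr'(z)/r(z)=\coth\kappa$. Subtracting the principal parts and applying Cauchy's coefficient bound gives
$$R_N\left(\frac{\cosh c}{\cosh\kappa}\right)^N=\frac{\tanh\kappa}{k+1}\Big[A(r_*)+\mathbf 1_{\{k\text{ odd}\}}(-1)^NA(-r_*)\Big]+O(e^{-bN}).$$
Finally, $r_*e^c=e^{2d}$, $\cosh c-\cosh\kappa=2\sinh(kd)\sinh d$, and $\cosh c+\cosh\kappa=2\cosh(kd)\cosh d$. Summing the geometric series in $A$ yields
$$A(r_*)=\frac{\cosh\kappa\,\sinh c}{\sinh^2d},\qquad A(-r_*)=\frac{\cosh\kappa\,\sinh c}{\cosh^2d}\quad(k\text{ odd}).$$
This proves (2). □
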